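\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\erfi}{\operatorname{erfi}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Why does one particle collapse the variance?\\
{\Large A pathwise proof of reward hacking in plug-in guidance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-in guidance replaces the Doob $h$-function of a generative model by an average over $k$ particles. Dandapanthula and Boffi showed that this causes \emph{reward hacking} for a Gaussian target and a quadratic reward. With one particle the mean can overshoot and the covariance shrinks exponentially, and $k$ particles move the output by only $O(\sqrt{\log k})$. Their proof solves three moment equations and then uses Gr\"onwall's inequality. We give a shorter, self-contained proof that uses neither. After standardizing the state, the one-particle flow is \textbf{one scalar equation, the same for every variance and every noise schedule}, and the product rule solves it. Additional particles add one bounded term to this equation. Under the memoryless schedule, this gives the $\infty$-Wasserstein bound $4\sqrt{(\log k)/\lambda}$ at reward scale $\lambda$, whose constant is \textbf{independent of the target}.
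\end{abstract}

\section{Introduction}

Given a flow model for a distribution $\rho_1$ and a reward $r$, reward guidance tries to sample from the tilt $\tilde\rho_1\propto\rho_1e^{\lambda r}$ by adding a drift to the sampler. The exact drift involves a conditional expectation, which implementations replace by an average over a few simulated endpoints \cite{potaptchik,diamond}. Dandapanthula and Boffi \cite{db} determined the effect of this replacement when $\rho_1=\Normal(\mu,\Sigma)$ and $r(x)=-\norm{x-a}^2$. Their main theorem \cite[Theorem~2]{db} states that one particle produces a Gaussian with covariance $\Sigma e^{-2\lambda\Sigma}$, whereas the tilt has covariance $\Sigma(I_d+2\lambda\Sigma)^{-1}$. It also expresses the mean through the imaginary error function. A companion result \cite[Theorem~3]{db} limits how much more particles can help.

Their proof follows moments in the original coordinates. It solves one differential equation for the two-time covariance of the unguided diffusion, a second for the guided mean, and a third for the guided covariance. The coefficients of these equations depend on the interpolant and on the noise schedule, yet almost none of this dependence survives in the answer. We therefore ask:

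\begin{center}
\emph{Can the output of plug-in guidance be read off from a single trajectory?}
\end{center}

It can, and our \textbf{main contributions} are the following.
\begin{enumerate}
\item We prove the main theorem of \cite{db} in three short steps, for every dimension, covariance and scalar noise schedule (Theorem~\ref{thm:one}). The proof starts from the definitions and uses no result of \cite{db}.
\item We obtain their $k$-particle bound from the same calculation, with explicit constants (Theorem~\ref{thm:many}).
\item As by-products, we compute the distance between the $k$-particle and one-particle outputs exactly for isotropic targets, and extend the covariance collapse for such targets to strongly concave rewards.
\end{enumerate}

\section{Background on plug-in guidance}\label{sec:background}

We use the setting of \cite{db}. Fix $\mu,a\in\R^d$, a covariance $\Sigma\succ0$ and a scale $\lambda>0$, and let $r(x)=-\norm{x-a}^2$. Norms are Euclidean for vectors and spectral for matrices.

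\subsection{The interpolant and its diffusion}

Take independent $I_0\sim\Normal(0,I_d)$ and $I_1\sim\Normal(\mu,\Sigma)$. The interpolant $I_t=(1-t)I_0+tI_1$ \cite{lipman,albergo} has law and velocity field
\[
\rho_t=\Normal(t\mu,\Sigma_t),\qquad \Sigma_t=(1-t)^2I_d+t^2\Sigma,\qquad b_t(x)=\E[\dot I_t\mid I_t=x].
\]
A \emph{noise schedule} is a measurable function $\eta_t\ge0$ with $\int_t^1\eta_s^2\,ds<\infty$ for every $t>0$. It defines the unguided diffusion
\begin{equation}\label{eq:sde}
dX_t=\Bigl(b_t(X_t)+\tfrac12\eta_t^2\,\nabla\log\rho_t(X_t)\Bigr)dt+\eta_t\,dB_t,
\end{equation}
which we only need to start at positive times. The \emph{memoryless} schedule \cite{domingo} is $\eta_t^2=2(1-t)/t$. We write
\[
\mu_{1|t}(x)=\E[X_1\mid X_t=x],\qquad
\Psi_t=\exp\Bigl(-\int_t^1\eta_s^2\,\Sigma_s^{-1}\,ds\Bigr),\qquad
\Psi_0=\lim_{t\downarrow0}\Psi_t .
\]

\subsection{The plug-in flow}

A \emph{particle} at $(t,x)$ is the endpoint $X_1$ of \eqref{eq:sde} started from $X_t=x$. For independent particles $Y_1,\dots,Y_k$, the guidance term is
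\begin{equation}\label{eq:guidance}
u_t^{(k)}(x)=\E\Bigl[\nabla_x\log\Bigl(\frac1k\sum_{i=1}^ke^{\lambda r(Y_i)}\Bigr)\Bigr],
\end{equation}
where the noise is held fixed when differentiating (the reparameterization trick). The \emph{plug-in flow} is the absolutely continuous solution on $[0,1]$ of
\begin{equation}\label{eq:flow}
\dot{\tilde x}_t=b_t(\tilde x_t)+\tfrac12\eta_t^2\,u_t^{(k)}(\tilde x_t),\qquad \tilde x_0=x_0\sim\Normal(0,I_d).
\end{equation}
We denote its endpoint by $\tilde x_1^{(k)}$ and the law of the endpoint by $\tilde\rho_1^{(k)}$. The solution exists and is unique even when $\eta_t$ blows up at $t=0$ (Appendix~\ref{app:wellposed}).

\section{Related work}

\paragraph{Bias of reward guidance.}
The closest work is \cite{db}. The plug-in flow, the terminal law in Theorem~\ref{thm:one} and the rate $\sqrt{\log k}$ in Theorem~\ref{thm:many} are theirs, and we know of no other proof of these results. Earlier, Huang et al.\ \cite{huang} found an exponential loss of variance for flow map guidance with an isotropic Gaussian target. Takakura et al.\ \cite{takakura} note that the plug-in estimator is unbiased in a Gaussian example with linear reward, and propose a different guidance rule.

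\paragraph{Changes of variables for Gaussian models.}
Our tools are classical. Rescaling an Ornstein--Uhlenbeck process to a time-changed Brownian motion goes back to Doob \cite{doob}. Unguided diffusion models with Gaussian data are solved explicitly in \cite{pierret,wang}. For classifier-free guidance, Chidambaram et al.\ \cite{chidambaram} use the signal coefficient as time, and Jiang and Ma \cite{jiang} use covariance-normalized coordinates.

\paragraph{Overlap with the original proof.}
In our notation, the integrating factor for the mean in \cite[Appendix~C.4]{db} is $c_t^{-1}e^{\lambda\theta_t^2}$, and the resulting integral is evaluated there by substituting $\sqrt\lambda\,\theta_t$. Our contribution is to change variables at the outset, in both \eqref{eq:sde} and \eqref{eq:flow}, which makes the moment equations unnecessary. The softmax estimate \eqref{eq:softmax} is taken from \cite[Appendix~C.6]{db}, and we include its proof.

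\section{Theoretical results}

\subsection{One particle}

Recall that $\erfi(y)=\frac{2}{\sqrt\pi}\int_0^ye^{s^2}ds$. Functions of $\Sigma$ act on its eigenvalues. Part (i) below contains \cite[Theorem~2]{db}, and part (ii) contains its extension in \cite[Appendix~C.4]{db}.

\begin{theorem}[Endpoint of the one-particle flow]\label{thm:one}\leavevmode
\begin{enumerate}
\item[(i)] For the memoryless schedule, $u_t^{(1)}(x)=-2\lambda t\,\Sigma\Sigma_t^{-1}(\mu_{1|t}(x)-a)$, and for every $x_0$,
\[
\tilde x_1^{(1)}=\mu-T(\mu-a)+\Sigma^{1/2}e^{-\lambda\Sigma}x_0,
\qquad
T=\sqrt\pi\,(\lambda\Sigma)^{1/2}e^{-\lambda\Sigma}\erfi\bigl((\lambda\Sigma)^{1/2}\bigr).
\]
In particular, $\tilde\rho_1^{(1)}=\Normal\bigl(\mu-T(\mu-a),\,\Sigma e^{-2\lambda\Sigma}\bigr)$.
\item[(ii)] For any schedule, $u_t^{(1)}(x)=-2\lambda(\Sigma\Psi_t\Sigma_t^{-1})^{1/2}(\mu_{1|t}(x)-a)$, and for every $x_0$,
\begin{gather*}
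\tilde x_1^{(1)}=\mu-T_\eta(\mu-a)+\Sigma^{1/2}e^{-\lambda\Sigma(I_d-\Psi_0)}x_0,\\
T_\eta=\sqrt\pi\,(\lambda\Sigma)^{1/2}e^{-\lambda\Sigma}\Bigl[\erfi\bigl((\lambda\Sigma)^{1/2}\bigr)-\erfi\bigl((\lambda\Sigma\Psi_0)^{1/2}\bigr)\Bigr].
\end{gather*}
In particular, $\tilde\rho_1^{(1)}=\Normal\bigl(\mu-T_\eta(\mu-a),\,\Sigma e^{-2\lambda\Sigma(I_d-\Psi_0)}\bigr)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:one} gives the complete proof. Along an eigendirection of $\Sigma$ with eigenvalue $\sigma$, let $z$ be the state standardized by the mean and variance of $\rho_t$. The predicted endpoint $\mu_{1|t}$ then has the form $\mu+\theta_tz$. With $\theta$ as time, the flow becomes
\[
\boxed{\;\frac{dz}{d\theta}=-2\lambda\,(\mu+\theta z-a).\;}
\]
The variance and the schedule determine only the range of $\theta$, which is $[0,\sqrt\sigma]$ in the memoryless case.

Both forms of reward hacking are visible in this equation. Two solutions approach each other at rate $2\lambda\theta$, and $\int_0^{\sqrt\sigma}2\lambda\theta\,d\theta=\lambda\sigma$ is the exponent of the collapse. As for the overshoot, the flow pushes the prediction $\mu+\theta z$ toward $a$, but switching guidance off would deliver $\mu+\sqrt\sigma z$. Since $\theta\le\sqrt\sigma$, the prediction understates the displacement already achieved. Because the argument follows trajectories, it also gives information for non-quadratic rewards, where the moment equations do not close (Proposition~\ref{prop:concave}).

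\subsection{Many particles}

The distance $W_\infty$ between two laws is the infimum, over their couplings $(U,U')$, of the essential supremum of $\norm{U-U'}$. The next result contains \cite[Theorem~3]{db}.

\begin{theorem}[Explicit $\infty$-Wasserstein bounds]\label{thm:many}
For every $k\ge1$ and every schedule,
\[
W_\infty\bigl(\tilde\rho_1^{(k)},\tilde\rho_1^{(1)}\bigr)\le\frac{2}{\sqrt e}\,\norm{\Sigma}\sqrt{\lambda\log k}.
\]
For the memoryless schedule, we also have, uniformly in $d$, $\mu$, $a$ and $\Sigma$,
\[
W_\infty\bigl(\tilde\rho_1^{(k)},\tilde\rho_1^{(1)}\bigr)\le4\sqrt{\frac{\log k}{\lambda}}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:many}, repeats the last step of the one-particle argument with one more term and subtracts. This keeps the contraction of the flow, which a Gr\"onwall bound with a Lipschitz constant discards. For the memoryless schedule and $\Sigma=\lambda^{-1}I_d$, both bounds are attained up to an absolute constant (Proposition~\ref{prop:sharp}). Table~\ref{tab:compare} compares the two routes.

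\begin{table}[h]
\centering\small
\caption{\textbf{What the change of variables removes.} Appendix numbers refer to \cite{db}. Both proofs also compute $b_t$ and evaluate the memoryless schedule.}\label{tab:compare}
\begin{tabular}{@{}p{0.19\linewidth}p{0.42\linewidth}p{0.31\linewidth}@{}}
\toprule
Task & Original proof & This proof\\
\midrule
Law of a particle & Derive and solve an ODE for $\Cov(X_s,X_t)$, then condition (B.2) & $\theta_tZ_t$ has no drift\\
Terminal mean & Solve an ODE for the mean (C.4) & Integrate the identity \eqref{eq:product}\\
Terminal covariance & Solve an ODE for the covariance (C.4) & No further work\\
$k$ particles & Softmax estimate, Lipschitz bound and Gr\"onwall's inequality (C.6, C.7) & Softmax estimate and subtraction\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For a Gaussian target, the same rate governs how fast the standardized diffusion forgets its state and how strongly guidance acts. This is why the noise schedule reduces to a change of time in each eigendirection. One product rule then gives the mean, the covariance and the dependence on the number of particles.

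\paragraph{Limitations and future work.}
The argument needs a Gaussian target, since it relies on the unguided flow being affine. We do not revisit the mode selection results of \cite{db}, whose proofs are already short, or the convergence of discrete samplers to \eqref{eq:flow}. We leave open the exact value of $W_\infty$ for anisotropic targets, and an anisotropic version of Proposition~\ref{prop:concave}.

\appendix

\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

\begin{proof}
Rotate coordinates so that $\Sigma$ is diagonal. Then \eqref{eq:sde} acts on each coordinate separately, and for $k=1$ the logarithm in \eqref{eq:guidance} is $\lambda r(Y_1)$, a sum over coordinates. We may therefore take $d=1$ and $\Sigma=\sigma>0$. Put
\[
c_t=\sqrt{(1-t)^2+t^2\sigma},\qquad
\gamma_t=\frac{\eta_t^2}{2c_t^2},\qquad
\theta_t=\sqrt\sigma\,e^{-\int_t^1\gamma_s\,ds}=\sqrt{\sigma\Psi_t}.
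\]
Then $\dot\theta_t=\gamma_t\theta_t\ge0$, and $\theta$ is bounded, so it is absolutely continuous on all of $[0,1]$.

\emph{Step 1: standardize.}
Write $x=t\mu+c_tz$, and likewise $X_t=t\mu+c_tZ_t$ and $\tilde x_t=t\mu+c_tz_t$. The score of $\rho_t$ is $-z/c_t$. Since $\Cov(\dot I_t,I_t)=t\sigma-(1-t)=c_t\dot c_t$, Gaussian regression gives $b_t(x)=\mu+\dot c_tz$. This is the velocity of a point with $z$ fixed, so $b_t$ drops out of both \eqref{eq:sde} and \eqref{eq:flow}:
\begin{equation}\label{eq:standard}
dZ_t=-\gamma_tZ_t\,dt+\sqrt{2\gamma_t}\,dB_t,
\qquad
\dot z_t=\gamma_tc_t\,u_t^{(k)}(\tilde x_t).
\end{equation}

\emph{Step 2: draw a particle.}
By \eqref{eq:standard}, $d(\theta_tZ_t)=\theta_t\sqrt{2\gamma_t}\,dB_t$. As $X_1=\mu+\theta_1Z_1$, a particle at $(t,x)$ is
\begin{equation}\label{eq:particle}
Y=\mu+\theta_tz+\int_t^1\theta_s\sqrt{2\gamma_s}\,dB_s .
\end{equation}
The integral is centered and does not depend on $x$. Hence $\mu_{1|t}(x)=\mu+\theta_tz$ and $\partial_xY=\theta_t/c_t$, and so
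\begin{equation}\label{eq:u}
u_t^{(1)}(x)=-2\lambda\,\frac{\theta_t}{c_t}\,(\mu+\theta_tz-a).
\end{equation}

\emph{Step 3: integrate.}
Since $\gamma_t\theta_t=\dot\theta_t$, equations \eqref{eq:standard} and \eqref{eq:u} give $\dot z_t=-2\lambda\dot\theta_t(\mu+\theta_tz_t-a)$. Equivalently,
\begin{equation}\label{eq:product}
\frac{d}{dt}\bigl(e^{\lambda\theta_t^2}z_t\bigr)=-2\lambda\,e^{\lambda\theta_t^2}\,\dot\theta_t\,(\mu-a).
\end{equation}
Integrate over $[0,1]$, using $z_0=x_0$ and $\theta_1=c_1=\sqrt\sigma$:
\[
\tilde x_1^{(1)}=\mu+\sqrt\sigma\,e^{-\lambda\sigma}\Bigl(e^{\lambda\theta_0^2}x_0-2\lambda(\mu-a)\int_{\theta_0}^{\sqrt\sigma}e^{\lambda\theta^2}d\theta\Bigr).
\]
Together with \eqref{eq:u}, this is (ii), because $2\lambda\int_0^ye^{\lambda\theta^2}d\theta=\sqrt{\pi\lambda}\,\erfi(\sqrt\lambda\,y)$.

For the memoryless schedule, $\theta_t=t\sigma/c_t$. Indeed, this function equals $\sqrt\sigma$ at $t=1$, and its logarithmic derivative is $1/t-\dot c_t/c_t=(1-t)/(tc_t^2)=\gamma_t$. Thus $\theta_0=0$ and $\theta_t/c_t=t\sigma/c_t^2$, which gives (i).
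\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}

\begin{proof}
Keep $\Sigma$ diagonal. Equations \eqref{eq:standard} and \eqref{eq:particle} hold in each coordinate for every $k$. Let $\Theta_t$ be the diagonal matrix of the numbers $\theta_t$, and put $V_t=\Sigma-\Theta_t^2$. The Gaussian integral in \eqref{eq:particle} has variance $\int_t^12\theta_s\dot\theta_s\,ds=\sigma-\theta_t^2$, so the particles are
\[
Y_i=\mu+\Theta_tz+V_t^{1/2}\epsilon_i,\qquad \epsilon_1,\dots,\epsilon_k\ \text{independent }\Normal(0,I_d).
\]
Let $w_i=e^{\lambda r(Y_i)}/\sum_je^{\lambda r(Y_j)}$ and $\xi_t(z)=\E\sum_iw_i\epsilon_i$. The chain rule in \eqref{eq:guidance} gives
\[
u_t^{(k)}(x)=-2\lambda\,\Sigma_t^{-1/2}\Theta_t\bigl(\mu+\Theta_tz-a+V_t^{1/2}\xi_t(z)\bigr),
\]
so \eqref{eq:product} gains one term:
\begin{equation}\label{eq:productk}
\frac{d}{dt}\bigl(e^{\lambda\Theta_t^2}z_t\bigr)=-2\lambda\,e^{\lambda\Theta_t^2}\,\dot\Theta_t\bigl(\mu-a+V_t^{1/2}\xi_t(z_t)\bigr).
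\end{equation}
Integrate, multiply by $\Sigma^{1/2}e^{-\lambda\Sigma}$, and subtract the one-particle endpoint with the same $x_0$:
\begin{equation}\label{eq:difference}
\tilde x_1^{(k)}-\tilde x_1^{(1)}=-\int_0^1K_t\,\xi_t(z_t)\,dt,
\qquad
K_t=2\lambda\,\Sigma^{1/2}\dot\Theta_t\,V_t^{1/2}e^{-\lambda V_t}.
\end{equation}
Let $m_k$ be the expected maximum of $k$ independent standard normal variables. A weighted average is at most a maximum, so every unit vector $n$ satisfies
\begin{equation}\label{eq:softmax}
\langle n,\xi_t(z)\rangle\le\E\max_i\,\langle n,\epsilon_i\rangle=m_k\le\sqrt{2\log k}.
\end{equation}
The last inequality comes from Jensen's bound $e^{sm_k}\le ke^{s^2/2}$, optimized over $s>0$. Thus $\norm{\xi_t(z)}\le m_k$, and coupling the two flows through $x_0$ yields
\begin{equation}\label{eq:upper}
W_\infty\bigl(\tilde\rho_1^{(k)},\tilde\rho_1^{(1)}\bigr)\le m_k\int_0^1\norm{K_t}\,dt\le\sqrt{2\log k}\int_0^1\norm{K_t}\,dt .
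\end{equation}
This is the rate $\sqrt{\log k}$. It remains to bound the constant.

\emph{Any schedule.}
The entry of $\Sigma^{1/2}\dot\Theta_t$ for the eigenvalue $\sigma$ is
\[
\sqrt\sigma\,\dot\theta_t=\frac{\eta_t^2}{2}\cdot\frac{\sigma}{c_t^2}\cdot\exp\Bigl(-\int_t^1\frac{\eta_s^2}{2c_s^2}\,ds\Bigr).
\]
Each factor is nondecreasing in $\sigma$. The largest entry therefore always belongs to $\sigma=\norm\Sigma$, and its integral is $\sqrt\sigma(\theta_1-\theta_0)\le\norm\Sigma$. Also $\sqrt v\,e^{-\lambda v}\le(2e\lambda)^{-1/2}$ for all $v\ge0$. Hence $\int_0^1\norm{K_t}\,dt\le\sqrt{2\lambda/e}\,\norm\Sigma$, which proves the first bound.

\emph{Memoryless schedule.}
Let $\tau=t/(1-t)$. Since $\theta_t=t\sigma/c_t$, the entries of $V_t$ and $\Sigma^{1/2}\dot\Theta_t$ are
\[
v=\frac{\sigma(1-t)^2}{c_t^2}\le\tau^{-2},
\qquad
\sqrt\sigma\,\dot\theta_t=\frac{\sigma^{3/2}(1-t)}{c_t^3}=v^{3/2}\,\dot\tau .
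\]
The corresponding entry of $K_t$ is $2\lambda v^2e^{-\lambda v}\dot\tau$. For every $\sigma$ we have $v^2e^{-\lambda v}\le\min(\lambda^{-2},\tau^{-4})$, so
\[
\int_0^1\norm{K_t}\,dt\le2\lambda\int_0^\infty\min(\lambda^{-2},\tau^{-4})\,d\tau=\frac{8}{3\sqrt\lambda}.
\]
The second bound follows because $8\sqrt2/3<4$.
\end{proof}

\section{Additional results}

We keep the notation of Appendix~\ref{app:many}. After dropping a factor common to all particles, the weights are
\begin{equation}\label{eq:weights}
w_i\propto\exp\Bigl(-2\lambda\bigl\langle V_t^{1/2}(\mu+\Theta_tz-a),\,\epsilon_i\bigr\rangle-\lambda\norm{V_t^{1/2}\epsilon_i}^2\Bigr).
\end{equation}

\subsection{The plug-in flow is well defined}\label{app:wellposed}

In standardized coordinates, \eqref{eq:flow} reads $\dot z=-2\lambda\dot\Theta_t\bigl(\mu+\Theta_tz-a+V_t^{1/2}\xi_t(z)\bigr)$. Let $C$ be the covariance matrix of the points $\epsilon_i$ under the weights $w_i$, so that $\norm C\le\sum_i\norm{\epsilon_i}^2$. Differentiating \eqref{eq:weights} shows that the Jacobian of $\xi_t$ is $-2\lambda\,\E[C]\,V_t^{1/2}\Theta_t$, whose norm is at most $2\lambda kd\norm\Sigma$. The vector field is thus the integrable matrix $\dot\Theta_t$ times a function that is Lipschitz in $z$ and bounded at $z=0$, uniformly in $t$. Picard iteration gives a unique absolutely continuous solution on $[0,1]$ for each $x_0$.

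\subsection{Sharpness of the Wasserstein bound}

\begin{proposition}[Matching lower bound]\label{prop:sharp}
For every schedule and every $k\ge1$,
\[
W_\infty\bigl(\tilde\rho_1^{(k)},\tilde\rho_1^{(1)}\bigr)\ge m_k\,\norm*{\int_0^1K_t\,dt}.
\]
If $\Sigma=\sigma I_d$, this matches the first inequality in \eqref{eq:upper}, and so
\[
W_\infty\bigl(\tilde\rho_1^{(k)},\tilde\rho_1^{(1)}\bigr)=2\lambda\sqrt\sigma\,m_k\int_{\theta_0}^{\sqrt\sigma}\sqrt{\sigma-\theta^2}\;e^{-\lambda(\sigma-\theta^2)}\,d\theta .
\]
\end{proposition}

For the memoryless schedule with $\lambda\sigma=1$, the last expression is at least $\pi m_k/(2e\sqrt\lambda)$. Since $m_k>0$ for $k\ge2$ and $m_k/\sqrt{2\log k}\to1$ \cite[Chapter~2]{blm}, it is within an absolute constant of both bounds in Theorem~\ref{thm:many}.

\begin{proof}
The matrices $K_t$ are diagonal and nonnegative. It suffices to fix a coordinate $j$ and prove $W_\infty\ge m_k\kappa$, where $\kappa=\int_0^1(K_t)_{jj}\,dt$. Denote the $j$th coordinates of $x_0$, $\tilde x_1^{(1)}$ and $\tilde x_1^{(k)}$ by $y$, $A$ and $A+D$. By Theorem~\ref{thm:one}, $A$ is a strictly increasing affine function of $y$. By \eqref{eq:difference} and \eqref{eq:softmax}, $D$ is bounded.

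Let $y\to+\infty$ with the other coordinates of $x_0$ fixed. Since $\xi_t$ is bounded, integrating \eqref{eq:productk} gives $z_t=y\,e^{\lambda(\Theta_0^2-\Theta_t^2)}\mathbf e_j+O(1)$, where $\mathbf e_j$ is the $j$th basis vector. Fix the vectors $\epsilon_i$ and a time $t>0$ with $(K_t)_{jj}>0$. The exponent in \eqref{eq:weights} is then $-\beta_t\,y\,\epsilon_{ij}+O(1)$, with $\beta_t>0$ independent of $i$. The weights therefore concentrate on the almost surely unique index minimizing $\epsilon_{ij}$. By dominated convergence, $\xi_t(z_t)_j\to-m_k$, and then $D\to m_k\kappa$. As $D$ is bounded and $y$ is independent of the other coordinates of $x_0$, it follows that
\[
\E[D\mid A>\ell]\longrightarrow m_k\kappa\qquad\text{as }\ell\to\infty.
\]

Now take any $q>W_\infty$. Then $A+D-q$ is stochastically dominated by $A$, so
\[
\E(A-\ell)_+\;\ge\;\E(A+D-q-\ell)_+\;\ge\;\E(A-\ell)_++\E\bigl[(D-q)\mathbf 1_{A>\ell}\bigr].
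\]
Hence $\E[D\mid A>\ell]\le q$ for every $\ell$, and letting $\ell\to\infty$ gives $m_k\kappa\le q$.
\end{proof}

\subsection{Covariance collapse for strongly concave rewards}

Non-quadratic rewards are listed as an open direction in \cite{db}. The pathwise argument covers the following case.

\begin{proposition}[Strongly concave rewards]\label{prop:concave}
Let $\Sigma=\sigma I_d$ and use the memoryless schedule. Replace $r$ by any reward with Lipschitz gradient such that $\langle\nabla r(y)-\nabla r(y'),\,y-y'\rangle\le-\alpha\norm{y-y'}^2$ for all $y,y'$, where $\alpha>0$. Then
\[
\Cov\bigl(\tilde x_1^{(1)}\bigr)\preceq\sigma e^{-\alpha\lambda\sigma}I_d .
\]
The quadratic reward, for which $\alpha=2$, attains equality.
\end{proposition}

\begin{proof}
Equations \eqref{eq:standard} and \eqref{eq:particle} hold for any reward, and $\theta_t$ is now the same in all coordinates. They give
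\[
\dot z_t=\lambda\dot\theta_t\,\E\,\nabla r\Bigl(\mu+\theta_tz_t+\sqrt{\sigma-\theta_t^2}\;\epsilon\Bigr),\qquad\epsilon\sim\Normal(0,I_d).
\]
The difference $\delta_t$ of two solutions satisfies $\frac{d}{dt}\norm{\delta_t}^2\le-2\alpha\lambda\theta_t\dot\theta_t\norm{\delta_t}^2$, so $e^{\alpha\lambda\theta_t^2}\norm{\delta_t}^2$ is nonincreasing. The map $x_0\mapsto\tilde x_1^{(1)}$ is therefore $L$-Lipschitz with $L^2=\sigma e^{-\alpha\lambda\sigma}$. By the Gaussian Poincar\'e inequality \cite[Chapter~3]{blm}, a real $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. Apply this to $\langle n,\tilde x_1^{(1)}\rangle$ for each unit vector $n$. The case of equality is Theorem~\ref{thm:one}(i).
\end{proof}

\end{document}
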